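# How Much Diversity Can DC Microgrids Tolerate? An Exact Voltage-Scheduled Test for Uniform Small-Signal Stability on All Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal power flow commands are useful only if the differently controlled converters that receive them form a stable system. This paper determines which collections of converter dynamics are small-signal stable, with uniformly bounded normalized impedance, on every DC network and at every power flow solution they can form. Lines are resistive-inductive, and conductances and converter ratings are arbitrary positive numbers. Each converter has a rational admittance that is stable apart from an integrator, and a bus capacitor satisfying a standard bound. The collection contains a source at its highest voltage and a load at its lowest. We prove that uniform stability holds if and only if two multipliers, depending only on frequency and operating voltage, satisfy one inequality per converter and a cone inequality for the lines with a uniformly positive margin. The best margin is exactly the reciprocal of the worst-case impedance over all networks. If it is negative, some network of unperturbed converters is exponentially unstable. For finitely many converter types and line time constants, the test at each frequency is a second-order cone program. If all lines share one time constant and there are $K$ operating voltages, every instability already occurs on $2K$ or fewer buses.

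**Index Terms.** DC microgrid, diversity restriction, plug-and-play, constant power load, stability certificate.

## I. Introduction

A stand-alone direct current (DC) system joins microgrids whose owners choose their own controllers. Wang, Liu, Chen, Low and Mei [1] proposed to accept this diversity. Building on the relaxation in [2], their algorithm solves the optimal power flow (OPF) problem and issues commands to power-, voltage- and droop-controlled units. The optimum is then an equilibrium for every mixture of the three modes. Their convergence theorem, however, concerns the algorithm and not the circuit. The equilibrium can be unstable, as it is whenever two power-controlled microgrids exchange power (Section V). So the underlying question remains: which control strategies can be mixed freely, whatever the network and the commanded operating point?

Many sufficient conditions are known. For ideal constant power loads and droop sources, [3] obtains topology-free guarantees from bounds on total load and total line resistance, and is sharp within that model. General load dynamics are treated in [4]–[6], and passivity indices are used in [7]. For alternating current (AC) grids, [8]–[10] develop multiplier certificates that each device can check locally, and [11] studies their dependence on the network state. Exact criteria exist for a given lossless AC network [12]. To our knowledge, no earlier criterion is necessary and sufficient for general converter dynamics over all networks consistent with the DC power flow.

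This consistency matters. At zero frequency a constant power load is a negative conductance, so it fails passivity, even after rotation by a common multiplier. Behind a long enough line it would be unstable. But a long line carrying the load current needs a large voltage drop, and the operating voltages may rule this out. The power flow thus limits how weak the network can be.

In this paper, we add the DC current balance to the stability certificate through a second multiplier, and let both multipliers vary with the operating voltage. We then prove that the resulting test loses nothing. Under assumptions A1 and A2 of Section II, the contributions are as follows.

- The best margin of the test determines the exact worst-case impedance over all networks. A positive margin is necessary and sufficient for uniform stability (Theorems 1 and 2).
- A negative margin yields an exponentially unstable network, with no perturbation of any device (Theorem 2).
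- With a single line time constant, $2K$ buses reproduce every instability of a network with $K$ distinct voltages (Theorem 3).
- An explicit example shows that a multiplier independent of the voltage is not enough.

The proofs borrow three ideas. Reciprocity turns a norm bound into a statement about uncoupled terminations, as in Youla's theorem [13]. Averaging over translates makes a multiplier test exact, as in the lossless S-procedure [14]. Our line inequality is a monotonicity condition, analogous to the dual description of cable webs under tension [15].

Section II gives the model and Section III the main results. Section IV discusses implementation, Section V works through two examples, and Section VI concludes. Longer proofs are in the appendices.

## II. Network Model

A *type* $a=(V_a,I_a,y_a)$ describes one control strategy at one operating point, per unit of rating. At voltage $V_a>0$ it injects the current $I_a\in\mathbb R$. With its commands held fixed, a small voltage deviation $x$ changes the injection by $-y_a(s)x$, where
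$$y_a(s)=C_as+\kappa_a/s+d_a(s).\tag{1}$$
Here $C_a>0$, $\kappa_a\ge0$, and $d_a$ is a proper real rational function with all poles in $\operatorname{Re}s<0$. The integrator covers voltage control.

A *library* $\mathcal A$ is any set of types, finite or infinite. A converter with a range of operating points contributes one type for each. Let $\mathcal V=\{V_a:a\in\mathcal A\}$. Let $\mathcal T\subset[0,\infty)$ be the set of permitted line time constants $L/R$. A line with conductance $g$ and time constant $\tau$ has admittance $gh_\tau(s)$, where $h_\tau(s)=1/(1+\tau s)$.

A *network* consists of finitely many buses and lines. Bus $i$ has voltage $V_i$ and carries finitely many types with $V_a=V_i$, with ratings $t_{ia}>0$. Its total rating $t_i=\sum_at_{ia}$ is positive. Line $e=(i,k)$ has $g_e>0$ and $\tau_e\in\mathcal T$. The only constraint is the power flow equation
$$\sum_at_{ia}I_a=\sum_{e=(i,k)}g_e(V_i-V_k)\quad\text{at every bus } i.\tag{2}$$
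Parallel lines and disconnected graphs are allowed. The admittance matrix $Y(s)$ is defined by
$$(Yx)_i=\sum_at_{ia}y_a(s)x_i+\sum_{e=(i,k)}g_eh_{\tau_e}(s)(x_i-x_k).\tag{3}$$
It is complex symmetric.

Let $\nu$ be the number of buses with an integrator; integrators on one bus are lumped. A *mode* is a zero of $q(s)=s^\nu\det Y(s)$. The network is *stable* if it has no mode with $\operatorname{Re}s\ge0$. With $T=\operatorname{diag}(t_i)$, put
$$Z(s)=T^{1/2}Y(s)^{-1}T^{1/2},\qquad \sigma(s)=\sigma_{\min}\big(T^{-1/2}Y(s)T^{-1/2}\big).$$
Thus $Z$ is the impedance normalized by the ratings. The library is *uniformly stable* if all its networks are stable and their norms $\|Z\|_\infty$ have a common finite bound.

We make two assumptions.

**A1:** $\mathcal V$ has a maximum $\overline V$ and a minimum $\underline V$. Some type $a_+$ has voltage $\overline V$ and positive current. Some type $a_-$ has voltage $\underline V$ and negative current.

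**A2:** For some $\tau_0\in\mathcal T$, every type satisfies $C_a+\tau_0d_a(\infty)>0$.

A2 is a capacitor condition of the kind used in [3]. It holds automatically if $0\in\mathcal T$.

**Remark 1.** Every power flow solution $V$ is optimal for some OPF problem, if costs and voltage ceilings may depend on the bus. Take ceilings $V_i$ and marginal costs $1/V_i^2$. At voltages $z_iV_i$ with $0<z_i\le1$, the cost of the injections is
$$\sum_eg_e\Big[(z_i-z_k)^2-z_iz_k\frac{(V_i-V_k)^2}{V_iV_k}\Big],$$
which is smallest at $z=\mathbf 1$. This is why we consider all solutions of (2).

## III. Exact Stability Certificate

### A. Voltage-Scheduled Multipliers

In this subsection and the next, $s\ne0$ is fixed with $\operatorname{Re}s\ge0$.

**Definition 1.** Functions $A:\mathcal V\to\mathbb R$ and $B:\mathcal V\to\mathbb C\setminus\{0\}$ form a *certificate with margin* $\varepsilon\in\mathbb R$ at $s$ if the following hold. For every type,
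$$\operatorname{Re}[B(V_a)y_a(s)]-A(V_a)I_a\ge\varepsilon|B(V_a)|.\tag{4}$$
For all $V,V'\in\mathcal V$, $\tau\in\mathcal T$ and $\xi,\xi'\in\mathbb C$,
$$(V-V')\big(A|\xi|^2-A'|\xi'|^2\big)+\operatorname{Re}\big[h(B\bar\xi-B'\bar\xi')(\xi-\xi')\big]\ge0,\tag{5}$$
where $h=h_\tau(s)$, $A=A(V)$, $A'=A(V')$, and likewise for $B$.

Let $m(s)$ be the supremum of the margins of all certificates at $s$, with $\sup\emptyset=-\infty$. Put
$$m^*=\inf_{\omega>0}m(j\omega).$$

Inequality (5) says that a $2\times2$ Hermitian matrix is positive semidefinite. It is equivalent to
$$Q\ge0,\qquad Q'\ge0,\qquad |hB+\overline{hB'}|^2\le4QQ',\tag{6}$$
where $Q=\operatorname{Re}(hB)+(V-V')A$ and $Q'=\operatorname{Re}(hB')+(V'-V)A'$. For $V=V'$ it reduces to $\operatorname{Re}(hB)\ge0$.

Passivity is the case $A=0$, $B=1$. A common rotation, as in [5], corresponds to $A=0$ and constant $B$. The multipliers are chosen separately at each $s$ and need not be causal or continuous.

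We will use Takagi's factorization [16]: a complex symmetric matrix can be written as $U\Sigma U^{\mathsf T}$, with $U$ unitary and $\Sigma$ the diagonal matrix of singular values. Applied to $T^{-1/2}YT^{-1/2}$, it gives a vector $x\ne0$ with
$$Yx=\sigma T\bar x.\tag{7}$$

**Lemma 1.** If a certificate with margin $\varepsilon$ exists at $s$, then every network has $\sigma(s)\ge\varepsilon$.

*Proof.* Write $A_i=A(V_i)$ and $B_i=B(V_i)$. To $\operatorname{Re}\sum_iB_i\bar x_i(Yx)_i$ add the quantity
$$\sum_iA_i|x_i|^2\Big[\sum_{e=(i,k)}g_e(V_i-V_k)-\sum_at_{ia}I_a\Big],$$
which vanishes by (2). Each line then contributes $g_e$ times the left side of (5). Each device contributes $t_{ia}|x_i|^2$ times the left side of (4). Hence
$$\operatorname{Re}\sum_iB_i\bar x_i(Yx)_i\ge\varepsilon\sum_it_i|B_i||x_i|^2.$$
For the vector in (7), the left side is at most $\sigma\sum_it_i|B_i||x_i|^2$. ∎

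### B. Exactness at One Frequency

**Theorem 1.** Suppose A1 holds. Then
$$\inf_{\text{networks}}\sigma(s)=\max\{m(s),0\}.$$

The proof is given in Appendix A. When no certificate exists, convex separation gives equations that balance only after summing over each voltage level. The main step converts these into an actual network that satisfies (2) at every bus.

### C. Stability of All Networks

**Theorem 2.** Suppose A1 and A2 hold.

1. The library is uniformly stable if and only if $m^*>0$. In that case
$$\sup_{\text{networks}}\|Z\|_\infty=1/m^*.$$
2. If $m^*<0$, some network has a mode with $\operatorname{Re}s>0$. Such a mode can be placed arbitrarily close to any $j\omega$, $\omega>0$, with $m(j\omega)<0$.

The proof is given in Appendix B.

**Remark 2.** The number $m^*$ is also the exact tolerance to model error. Add $t_i\delta_i(s)$ to the admittance of each bus, with $\delta_i$ stable and real rational. If $m^*>0$ and all $\|\delta_i\|_\infty<m^*$, every network remains stable by the small-gain theorem.

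Conversely, let $\eta>\max\{m^*,0\}$. By Theorem 1, some network has $\sigma(j\omega)<\eta$ at some $\omega>0$. By (7), the values $\delta_i(j\omega)=-\sigma\bar x_i/x_i$, with $\delta_i=0$ where $x_i=0$, make $j\omega$ a mode. These values are attained by stable all-pass functions of gain $\sigma$. In particular, when $m^*=0$, arbitrarily small errors destroy stability.

**Remark 3.** A grid code that admits or rejects each device separately defines a library. Suppose this library satisfies A1 and A2 and is uniformly stable. Theorem 2 shows that it is contained in a code of the form (4). Such a code prescribes one half-plane for the admittance at each frequency, voltage and current. Its direction does not depend on the current, and its offset is affine in the current.

### D. A Single Line Time Constant

For one time constant, small networks suffice and the case $m^*=0$ is also covered.

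**Theorem 3.** Suppose A1 holds and $\mathcal T=\{\tau\}$. Let a network with $K$ distinct bus voltages have a mode $s$ with $\operatorname{Re}s\ge0$. Then $s$ is also a mode of a network with at most $2K$ buses, built from the same types together with $a_\pm$.

The proof is given in Appendix C. Consequently, if $|\mathcal V|=K$, all networks are stable if and only if all networks with at most $2K$ buses are stable.

## IV. Implementation

Let $\mathcal A$ and $\mathcal T$ be finite, and let $K=|\mathcal V|$. Inequality (5) is needed only for equal and for consecutive voltages. Indeed, for $V>V'$ put $J=(\xi-\xi')/(V-V')$ and $\xi(U)=\xi'+(U-V')J$. The left side of (5), divided by $V-V'$, equals $\Phi(V)-\Phi(V')$, where
$$\Phi(U)=A(U)|\xi(U)|^2+\operatorname{Re}\big[hJB(U)\overline{\xi(U)}\big].\tag{8}$$
This difference telescopes over the intermediate voltages.

For $\varepsilon\ge0$, it follows that $m(s)>\varepsilon$ if and only if (6) holds for these pairs together with
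$$\operatorname{Re}[B(V_a)y_a(s)]-A(V_a)I_a\ge\varepsilon|B(V_a)|+1,\qquad a\in\mathcal A.$$
This is a second-order cone feasibility problem with $3K$ real unknowns and $O(|\mathcal A|+K|\mathcal T|)$ constraints. Its data are the sampled admittances and the operating points. It involves no topology, line conductance or rating. As with a Nyquist test, the frequency must be swept.

Some certificates are explicit.

**Corollary 1.** Suppose A1 and A2 hold, $\mathcal T\subset[0,\bar\tau]$, $E>\overline V$ and $\varepsilon>0$. If
$$\operatorname{Re}y_a(j\omega)\ge\frac{I_a}{(E-V_a)(1+\omega^2\bar\tau^2)}+\varepsilon\tag{9}$$
for all $a$ and all $\omega>0$, then every network is stable and $\|Z\|_\infty\le1/\varepsilon$.

*Proof.* Take $B=1$ and $A(V)=1/[(E-V)(1+\omega^2\bar\tau^2)]$. Let $R=\operatorname{Re}h_\tau(j\omega)$ and $\theta=1/[R(1+\omega^2\bar\tau^2)]\in(0,1]$. For $V\ge V'$ we have $Q>0$ and
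$$\frac{QQ'}{R^2}=1+\frac{\theta(1-\theta)(V-V')^2}{(E-V)(E-V')}\ge1.$$
So (6) holds, and Theorem 2 applies. ∎

Under (9), a load may be non-passive by an amount proportional to its current. The sources supply the corresponding damping.

## V. Case Studies

Both examples are analytical and use resistive lines.

### A. Power, Voltage and Droop Control

Consider a microgrid with net export $p$, the squared-voltage droop of [1] with coefficient $k$, and ideal inner loops. Then $I=p/V$ and
$$y(s)=Cs+p/V^2+2/k.$$
Power control is the case $k=\infty$. Proportional-integral voltage control gives $y=Cs+G+\kappa/s$.

If two power-controlled microgrids are joined by a conductance $g$, then
$$\det Y(0)=-2g^2(V_1-V_2)^2/(V_1V_2).$$
Since $\det Y(s)\to+\infty$ along the positive real axis, any exchange of power produces a positive real mode. Correct commands alone therefore do not remove the diversity restriction.

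Now take a finite library satisfying A1 in the 380–420 V band of [1], and choose $E$ slightly below 760 V. Condition (9) holds for some $\varepsilon>0$ if every type is one of the following:

- an importer under power control or any droop;
- an exporter under droop with $kp<8.5V^2$;
- a voltage-controlled unit with $G>I/(760-V)$.

These can be mixed on any topology. The constant 8.5 cannot be increased. An exporter at 420 V with $kp>8.5V^2$, feeding a power-controlled importer at 380 V, has $\det Y(0)<0$.

### B. Voltage Scheduling Is Necessary

In normalized units, take a voltage-controlled source and a constant power load with finite bandwidth:
$$a_+=\Big(3,\ 1,\ s+\frac2s\Big),\qquad a_-=\Big(2,\ -1,\ s+\frac{s-1}{2(s+1)}\Big).$$
On the imaginary axis, $y_+=-ju$ and $y_-=r+jv$, where
$$u=\frac2\omega-\omega,\qquad r=\frac{\omega^2-1}{2(\omega^2+1)},\qquad v=\omega+\frac{\omega}{1+\omega^2}.$$
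The following certificates satisfy (6), and their margins are bounded away from zero.

| Range | $B(3)$ | $B(2)$ | $A(3)$ | $A(2)$ |
|---|---|---|---|---|
| $0<\omega\le0.05$ | $1+j$ | $1+j$ | $3$ | $3/4$ |
| $0.05\le\omega\le1.05$ | $j$ | $-j$ | $0.9u$ | $-0.9v$ |
| $\omega\ge1.05$ | $1$ | $1$ | $-r/3$ | $-r/2$ |

The middle row uses $uv>1.3$ on its range. By Theorem 2, the library is uniformly stable.

However, no constant $B=b+j\lambda$ has a positive margin at $\omega=1/2$, whatever $A$ is. There $y_+=-3.5j$ and $y_-=-0.3+0.9j$. Conditions (4) and (6) would force
$$(b+3.5\lambda)(0.7b-0.9\lambda)>b^2,$$
that is, $0.3b^2-1.55b\lambda+3.15\lambda^2<0$. This is impossible, because the form is positive definite.

## VI. Conclusion

Under A1 and A2, a collection of DC control strategies is uniformly stable on all networks exactly when it admits voltage-scheduled certificates with a uniformly positive margin. That margin gives the worst-case impedance and the tolerance to model error. A negative margin implies an unstable network.

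The results concern small signals and fixed commands. The networks built in Appendices A and B may be large and have widely spread ratings, so the test need not be necessary when size or ratings are bounded. With several line time constants and $m^*=0$, we do not decide whether every unperturbed network is stable.

## Appendix A: Proof of Theorem 1

Fix any $\tau_0\in\mathcal T$, taking the one from A2 when A2 is assumed. A *finite subsystem* consists of finite sets $\mathcal A_0\subset\mathcal A$ and $\mathcal T_0\subset\mathcal T$ with $a_\pm\in\mathcal A_0$ and $\tau_0\in\mathcal T_0$. Let $\mathcal V_0$ be its set of voltages. Let $S(\varepsilon)$ denote inequalities (4) and (5) restricted to it, with $B$ now allowed to vanish.

**Lemma A.1.** If no certificate with margin $\varepsilon$ exists at $s$, then for some finite subsystem $S(\varepsilon)$ has only the zero solution.

*Proof.* Consider a solution for any finite subsystem, and use (6) with $h=h_{\tau_0}(s)$. Note that $0<|h|\le1$.

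The inequality $Q\ge0$, with $V'=\overline V$ and with $V'=\underline V$, gives
$$(\overline V-V)A(V)\le|B(V)|,\qquad (V-\underline V)A(V)\ge-|B(V)|.$$
At $V=\overline V$ and $V=\underline V$, the missing bound follows from (4) for $a_+$ and $a_-$ respectively. Thus $|A(V)|\le c(V)|B(V)|$, where $c(V)$ does not depend on the subsystem.

The last inequality of (6), with $V'=\overline V$, now gives
$$\big(|B(V)|-|B(\overline V)|\big)^2\le c'(V)\,|B(V)|\,|B(\overline V)|.$$
If $B(\overline V)=0$, the whole solution is therefore zero. Otherwise normalize it by $|B(\overline V)|=1$. Then $(A(V),B(V))$ lies in a nonempty compact set $\Omega_V\subset\mathbb R\times(\mathbb C\setminus\{0\})$ that does not depend on the subsystem.

Suppose every finite subsystem has a nonzero solution. Each then defines a nonempty closed subset of the compact space $\prod_{V\in\mathcal V}\Omega_V$, and these subsets have the finite intersection property. A common point is a certificate with margin $\varepsilon$, a contradiction. ∎

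We will use the following **repair operation**. Suppose that at bus $i$ the right side of (2) exceeds the left side by $F_i$.

- If $F_i>0$, add a bus at voltage $\overline V$ carrying $a_+$ with rating $F_i/I_{a_+}$. Join it to $i$ by a line with conductance $F_i/(\overline V-V_i)$ and time constant $\tau_0$. If $V_i=\overline V$, put the device directly on bus $i$.
- If $F_i<0$, do the same with $a_-$ and $\underline V$.

Then (2) holds at $i$ and at the new bus.

In the next lemma, the $y_a$ may be arbitrary complex numbers.

**Lemma A.2.** Let $\varepsilon\ge0$, and suppose $S(\varepsilon)$ has only the zero solution. Then for every $\varepsilon'>\varepsilon$, some network built from the subsystem has $\sigma<\varepsilon'$.

*Proof.* **Step 1: balance at each voltage level.** Pair $(A,B)$ with $(u,r)\in(\mathbb R\times\mathbb C)^{\mathcal V_0}$ by
$$\sum_V\big[A(V)u_V+\operatorname{Re}(B(V)r_V)\big].$$
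Write $[\,\cdot\,]_V$ for a vector supported at level $V$. Define the *device vectors* $[(-I_a,y_a+\delta)]_{V_a}$ for $|\delta|\le\varepsilon$. Define the *line vectors*
$$\ell=\big[\big((V-V')|\xi|^2,\ h\bar\xi(\xi-\xi')\big)\big]_V+\big[\big((V'-V)|\xi'|^2,\ h\bar\xi'(\xi'-\xi)\big)\big]_{V'},\tag{A.1}$$
where $h=h_\tau(s)$ and $\tau\in\mathcal T_0$. A positive multiple of a line vector is again a line vector.

The system $S(\varepsilon)$ says precisely that $(A,B)$ pairs nonnegatively with all these vectors. A convex cone other than the whole space lies in a closed half-space. Hence the vectors generate the whole space as a convex cone. In particular, the negative of a device vector is a finite nonnegative combination of them.

We obtain numbers $t_a\ge0$, not all zero, and line vectors $\ell_1,\dots,\ell_M$ such that
$$(u,r):=\sum_at_a[(-I_a,y_a)]_{V_a}+\sum_{e=1}^M\ell_e\tag{A.2}$$
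satisfies $u_V=0$ and $|r_V|\le\varepsilon t_V$. Here $t_V=\sum_{a:V_a=V}t_a$. Denote the data of $\ell_e$ by $V_e,V'_e,\tau_e,\xi_e,\xi_e'$.

For small $\eta>0$, add $\eta$ to every $t_a$, and replace every zero $\xi_e$ or $\xi'_e$ by $\eta$. With $(u,r)$ redefined by (A.2), we have $t_V\ge\eta$, $u_V=O(\eta)$ and $|r_V|\le\varepsilon t_V+O(\eta)$. Therefore
$$\sum_V\frac{|r_V|^2}{t_V}\le\varepsilon^2\Theta+O(\eta),\qquad\Theta:=\sum_Vt_V,\tag{A.3}$$
and $\Theta$ stays bounded away from zero as $\eta\to0$.

**Step 2: a lattice of buses.** Put $\rho_e=\xi'_e/\xi_e$. For $n\in\{1,\dots,N\}^M$, put $\chi(n)=\prod_e\rho_e^{n_e}$. Let $\mathbf 1_e$ be the $e$th unit vector.

- Create a bus $(V,n)$ at voltage $V$ for every $V\in\mathcal V_0$ and every $n$.
- Give it each type $a$ with $V_a=V$, with rating $t_a/|\chi(n)|^2$.
- Join $(V_e,n)$ to $(V_e',n+\mathbf 1_e)$ whenever both exist. Use time constant $\tau_e$ and conductance
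$$\frac{|\xi_e|^2}{|\chi(n)|^2}=\frac{|\xi_e'|^2}{|\chi(n+\mathbf 1_e)|^2}.$$

Take the test vector $x_{(V,n)}=\chi(n)$. Every bus $i=(V,n)$ has $t_i|x_i|^2=t_V$.

Consider a line of class $e$ whose first end is $i$. It contributes $(V_e-V_e')|\xi_e|^2$ to $|x_i|^2F_i$, and it contributes
$$h|\xi_e|^2(1-\rho_e)=h\bar\xi_e(\xi_e-\xi_e')$$
to $\bar x_i(Yx)_i$. At its second end it contributes the second term of (A.1) in the same way. Hence, whenever $1<n_e<N$ for all $e$,
$$|x_i|^2F_i=u_V,\qquad\bar x_i(Yx)_i=r_V,\qquad\frac{|(Yx)_i|^2}{t_i}=\frac{|r_V|^2}{t_V}.$$
There are $O(N^{M-1})$ other buses. At those, some terms of (A.2) are missing, and the three quantities are bounded by a constant that depends on $\eta$ but not on $N$.

**Step 3: exact power flow.** Repair every bus. Give each new bus the same test value as the bus it repairs, so that the new line adds nothing to $Yx$. The result is a network.

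The sum $\sum_it_i|x_i|^2$ is at least $N^M\Theta$. The repairs increase $\sum_i|(Yx)_i|^2/t_i$ by at most $c\sum_i|F_i||x_i|^2$, where $c=\max_\pm|y_{a_\pm}|^2/|I_{a_\pm}|$. For a device placed directly on an old bus, this uses
$$\frac{|r+r'|^2}{t+t'}\le\frac{|r|^2}t+\frac{|r'|^2}{t'}.$$
By (A.3) and $u_V=O(\eta)$,
$$\sigma^2\le\frac{\sum_i|(Yx)_i|^2/t_i}{\sum_it_i|x_i|^2}\le\varepsilon^2+O(\eta)+\frac{c_\eta}N.$$
Choose $\eta$ small and then $N$ large. ∎

*Proof of Theorem 1.* Lemma 1 gives $\inf\sigma\ge\max\{m(s),0\}$. If $\varepsilon>\max\{m(s),0\}$, there is no certificate with margin $\varepsilon$. Lemmas A.1 and A.2 then give $\inf\sigma\le\varepsilon$. ∎

## Appendix B: Proof of Theorem 2

### A. Assertion 1

Suppose all networks are stable and $\|Z\|_\infty\le\Gamma$. Then $\sigma(j\omega)\ge1/\Gamma$ for all networks and all $\omega>0$. Theorem 1 gives $m^*\ge1/\Gamma>0$.

Conversely, let $m^*>0$ and fix a network. For $\gamma\ge0$ put
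$$Y_\gamma=Y+\gamma h_{\tau_0}T,\qquad q_\gamma=s^\nu\det Y_\gamma.$$
The function $q_\gamma$ is analytic on the closed right half-plane. We show that its number of zeros there is independent of $\gamma$, and that it is zero for large $\gamma$.

*No zeros on the axis.* Every certificate has $\operatorname{Re}(h_{\tau_0}B)\ge0$. It therefore remains a certificate, with the same margin, when $y_a$ is replaced by $y_a+\gamma h_{\tau_0}$. By Lemma 1 and conjugation, $Y_\gamma(j\omega)^{-1}$ exists and is uniformly bounded for $\omega\ne0$.

Let $P$ be the set of buses without an integrator. Then $q_\gamma(0)$ is a positive multiple of $\det(Y_\gamma)_{PP}(0)$, where an empty determinant equals one. As $s\to0$, the Schur complement of $Y_\gamma(s)$ onto $P$ tends to $(Y_\gamma)_{PP}(0)$. Its inverse is a block of $Y_\gamma^{-1}$, and so is bounded along the axis. Hence $q_\gamma(0)\ne0$.

*No zeros at infinity.* For $\gamma$ in a bounded interval, $Y_\gamma(s)=sC+O(1)$ as $|s|\to\infty$ in the right half-plane, with $C$ diagonal and positive. So the zeros there stay bounded. By the argument principle, their number does not depend on $\gamma$.

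*No zeros for large $\gamma$.* Suppose $Y_\gamma(s)x=0$ with $\operatorname{Re}s>0$ and $x^*Tx=1$, along a sequence $\gamma\to\infty$. Then
$$\gamma h_{\tau_0}(s)+cs+\kappa/s+d(s)=0,\tag{B.1}$$
where $c=\sum t_{ia}C_a|x_i|^2$, $\kappa=\sum t_{ia}\kappa_a|x_i|^2$, and $d$ collects the remaining device and line terms.

The network has finitely many components, so the following hold uniformly in $x$:

- $c\ge c_0>0$, and $\kappa\ge0$ is bounded;
- $d$ is bounded on the right half-plane, and $d(s)=d_\infty+O(1/|s|)$ with $d_\infty$ real;
- $c+\tau_0d_\infty\ge c_1>0$, by A2 and because lines contribute nonnegatively to $d_\infty$.

The real part of (B.1) shows that $\gamma/|1+\tau_0s|^2+c_0\operatorname{Re}s$ is bounded. Hence $\tau_0>0$ and $|\operatorname{Im}s|\to\infty$. Multiply (B.1) by $1+\tau_0s$ and take imaginary parts:
$$(c+\tau_0d_\infty+2\tau_0c\operatorname{Re}s)\operatorname{Im}s=O(1).$$
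This is a contradiction.

Thus $q_0$ has no zero in the closed right half-plane, and the network is stable. Finally, $\|Z\|_\infty=\sup_{\omega>0}1/\sigma(j\omega)$. Taking the supremum over networks and using Theorem 1 gives $1/m^*$. ∎

### B. Assertion 2

The idea is to realize the perturbations of Remark 2 by attaching networks of unperturbed devices.

Let $m(j\omega)<0$. By Lemma A.1, some finite subsystem has only the zero solution of $S(0)$ at $j\omega$. This property persists under small changes of the numbers $y_a$ and $h_\tau$. Otherwise a sequence of unit-norm solutions would have a nonzero limit solving the original system.

*Attachments.* For each $V\in\mathcal V_0$, form a network $\mathcal N_V$ by taking one bus with one device of voltage $V$ and repairing it. Let $z_V(s)$ be the diagonal entry of its inverse admittance matrix at that bus. At infinity, $z_V(s)\sim1/(cs)$ with $c>0$. So $h_{\tau_0}z_V$ is a nonconstant rational function, and the set where it is real is nowhere dense.

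We can therefore choose $s$ arbitrarily close to $j\omega$, with $\operatorname{Re}s>0$, such that:

- $S(0)$ has only the zero solution at $s$;
- every $\mathcal N_V$ has an invertible admittance matrix at $s$;
- $hz_V\notin\mathbb R$ for every $V$, where $h=h_{\tau_0}(s)$ and $z_V=z_V(s)$.

Multiply all ratings and conductances of $\mathcal N_V$ by $\alpha>0$. Join its distinguished bus to a bus of voltage $V$ in another network, by a line with conductance $\beta>0$ and time constant $\tau_0$. This line carries no DC current, so (2) is preserved.

The block of the attached buses is invertible at $s$, because $1+\beta hz_V/\alpha\ne0$. Eliminating this block adds to the host bus the admittance
$$\Big(\frac{z_V}\alpha+\frac1{\beta h}\Big)^{-1}.$$
Since $z_V$ and $1/h$ are linearly independent over $\mathbb R$, these values fill a nonempty open cone $\mathcal K_V\subset\mathbb C$ as $\alpha$ and $\beta$ vary.

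*The unstable network.* Choose $w_V\in\mathcal K_V$ so small that $S(0)$ still has only the zero solution when $y_a(s)$ is replaced by $y_a(s)+w_{V_a}$. Choose $\varepsilon'>0$ so that each $\mathcal K_V$ contains the disk of radius $\varepsilon'$ about $w_V$.

Lemma A.2 gives a network for which the symmetric matrix
$$\widetilde Y=Y(s)+\operatorname{diag}(t_iw_{V_i})$$
has $\sigma<\varepsilon'$. Take $x\ne0$ with $\widetilde Yx=\sigma T\bar x$, as in (7). Put $\delta_i=-\sigma\bar x_i/x_i$, or $\delta_i=0$ if $x_i=0$. Then
$$\big[Y(s)+\operatorname{diag}\big(t_i(w_{V_i}+\delta_i)\big)\big]x=0,\qquad t_i(w_{V_i}+\delta_i)\in\mathcal K_{V_i}.$$
At each bus $i$, realize the admittance $t_i(w_{V_i}+\delta_i)$ by an attachment. The enlarged network contains only unperturbed library devices and satisfies (2). Its admittance matrix at $s$ has a singular Schur complement. So $s$ is a mode. ∎

## Appendix C: Proof of Theorem 3

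First let $s\ne0$. Take $x\ne0$ with $Y(s)x=0$, and write $h=h_\tau(s)$. Let $U_1<\dots<U_K$ be the bus voltages and $\Delta_k=U_{k+1}-U_k$.

**Step 1: reduction to a chain.** Multiply (2) by $|x_i|^2$, multiply $(Yx)_i=0$ by $\bar x_i$, and sum over each voltage level. This gives (A.2) with $(u,r)=0$ and $t_a=\sum_it_{ia}|x_i|^2$. Each line $e=(i,k)$ supplies a line vector with $(\xi,\xi')=\sqrt{g_e}(x_i,x_k)$.

The telescoping in (8) holds for all $(A,B)$. It therefore writes each line vector between different levels as a sum of line vectors between consecutive levels. For the resulting vectors between $U_k$ and $U_{k+1}$, with $\xi$ at the lower level, put
$$\alpha_k=\sum|\xi|^2,\qquad\beta_k=\sum|\xi'|^2,\qquad w_k=\sum\bar\xi\xi'.$$
Then $|w_k|^2\le\alpha_k\beta_k$. Set these numbers to zero for $k=0$ and $k=K$. Lines within level $k$ contribute $(0,h\mu_k)$ with $\mu_k\ge0$. With sums taken over the types at $U_k$, we obtain
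$$\Delta_{k-1}\beta_{k-1}-\Delta_k\alpha_k=\sum t_aI_a,\tag{C.1}$$
$$h\big(\beta_{k-1}-\bar w_{k-1}+\alpha_k-w_k+\mu_k\big)+\sum t_ay_a=0.\tag{C.2}$$

**Step 2: a ladder.** Call levels $k$ and $k+1$ *linked* if $\alpha_k\beta_k>0$. Take a maximal run of linked levels that contains a type with $t_a>0$. On this run choose $z_k\ne0$ with
$$z_{k+1}/z_k=\sqrt{\beta_k/\alpha_k}\;e^{j\arg w_k},$$
where $\arg0=0$. For linked levels put
$$g_k=\frac{\alpha_k}{|z_k|^2}=\frac{\beta_k}{|z_{k+1}|^2},\qquad\theta_k=\frac{|w_k|}{\sqrt{\alpha_k\beta_k}}\in[0,1].$$

For each level of the run, create two buses $k^\pm$ at voltage $U_k$. Give them ratings $t_a/|z_k|^2$ and test values $\pm z_k$. Add the following lines, omitting any with zero conductance:

- from $k^\pm$ to $(k+1)^\pm$, with conductance $g_k(1+\theta_k)/2$;
- from $k^\pm$ to $(k+1)^\mp$, with conductance $g_k(1-\theta_k)/2$;
- from $k^+$ to $k^-$, with conductance $\mu_k/(2|z_k|^2)$.

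Suppose the top level $k$ of the run has $\alpha_k>0$. Then $k<K$ and $\beta_k=w_k=0$. Add one bus at voltage $U_{k+1}$, join it to both $k^\pm$ with conductance $\alpha_k/|z_k|^2$, and repair it. Give it, and any repair bus, the test value zero. Treat the bottom level in the same way if $\beta_{k-1}>0$.

Each such end adds at most two buses and has a level outside the run. So there are at most $2K$ buses in total.

We have
$$g_k\bar z_k(z_k-\theta_kz_{k+1})=\alpha_k-w_k,\qquad g_k\bar z_{k+1}(z_{k+1}-\theta_kz_k)=\beta_k-\bar w_k.$$
Hence, at the buses $k^\pm$, equation (C.1) is exactly (2), and (C.2) says that $Y(s)$ annihilates the test vector. At the added buses, (2) holds by repair, and the small-signal currents from the two rails cancel.

**Step 3: empty buses.** Some buses may carry no device, but each is connected to one that does. Eliminate them by Kron reduction [17], which turns the conductance Laplacian into a Laplacian on the remaining buses. All lines share the factor $h$, so the same reduction preserves both (2) and the small-signal equations. The test vector is nonzero on a remaining bus. Thus $s$ is a mode.

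Finally, let $s=0$. A mode at zero corresponds to a vector $x\ne0$ that vanishes on the buses with an integrator and satisfies $(Y(0)x)_i=0$ on the others. Only buses with $x_i\ne0$ contribute devices in Step 1, so the construction is unchanged. Any integrator in the new network sits on an added bus, where the test vector vanishes. Hence zero is again a mode. ∎

## References

[1] Z. Wang, F. Liu, Y. Chen, S. Low, and S. Mei, "Breaking diversity restriction: Distributed optimal control of stand-alone DC microgrids," arXiv:1706.02695, 2017.

[2] L. Gan and S. H. Low, "Optimal power flow in direct current networks," *IEEE Trans. Power Syst.*, vol. 29, no. 6, 2014.

[3] J. A. Belk, W. Inam, D. J. Perreault, and K. Turitsyn, "Stability and control of ad hoc DC microgrids," arXiv:1603.05289, 2016.

[4] K. Cavanagh, P. Vorobev, and K. Turitsyn, "Stability of DC networks with generic load models," arXiv:1803.01918, 2018.

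[5] S. Chevalier et al., "Network topology invariant stability certificates for DC microgrids with arbitrary load dynamics," arXiv:2011.06707, 2020.

[6] K. Laib, J. Watson, Y. Ojo, and I. Lestas, "Decentralized stability conditions for DC microgrids: Beyond passivity approaches," arXiv:2109.02708, 2021.

[7] Z. Sun, S. Jiang, X. Peng, X. He, and H. Geng, "Passivity-based decentralized stability criterion and active-damping design for DC microgrids," arXiv:2611.30503, 2026.

[8] P. Vorobev, A. Gorbunov, Y. Chen, J. Bialek, and B. Chaudhuri, "Plug-and-play stability certificates compliant with black-box models of devices," arXiv:2609.26510, 2026.

[9] A. Gorbunov et al., "Systematic SDP search for decentralized stability certificates," arXiv:2610.02904, 2026.

[10] L. Hallinan and I. Lestas, "Decentralised plug-and-play stability conditions for AC grids, Part I," arXiv:2609.07315, 2026.

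[11] Z. Wang, S. Chatterjee, S. Geng, R. Pates, and E. Mallada, "Decentralized stability certificates in IBR-dominated grids: The role of the network state," arXiv:2607.01643, 2026.

[12] I. Bačić et al., "A graph-theoretic view on the small-signal stability of inverter-based power grids," arXiv:2607.08260, 2026.

[13] D. C. Youla, "A stability characterization of the reciprocal linear passive N-port," *Proc. IRE*, vol. 47, 1959.

[14] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Syst. Estim. Control*, vol. 3, 1993.

[15] G. Bouchitté, O. Mattei, G. W. Milton, and P. Seppecher, "On the forces that cable webs under tension can support and how to design cable webs to channel stresses," *Proc. R. Soc. A*, vol. 475, 2019.

[16] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge Univ. Press, 2013, Sec. 4.4.

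[17] F. Dörfler and F. Bullo, "Kron reduction of graphs with applications to electrical networks," *IEEE Trans. Circuits Syst. I*, vol. 60, no. 1, 2013.
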